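\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Direct solutions of tropical polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimization of a tropical polynomial in $n$ variables under polynomial constraints over an idempotent semifield. For the pseudoquadratic objective function with box and linear constraints, Krivulin expressed the minimum and all solutions by formulas of polynomial length. We extend this result to three larger classes of problems. One contains all problems of degree two, and the other two admit arbitrary isotone or antitone polynomial terms. We also give every problem of degree $d\geq3$ a direct, complete solution of length $d^{O(n)}$, and show that this order is optimal. Finally, we prove that there is no fourth class: if finitely many types of monomials are added to the pseudoquadratic problem, and they do not all belong to one of the three classes, then the shortest formula for the minimum has length $2^{\Theta(n)}$.
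\end{abstract}

\section{Introduction}

Tropical mathematics deals with algebraic systems in which addition is idempotent, such as the real numbers with maximum in place of addition and addition in place of multiplication. Optimization has belonged to the subject since the work of Cuninghame-Green \cite{CG62} on industrial processes. Accounts of the theory and of its use in scheduling are given in the monographs \cite{CG79,BCOQ,But}.

Some tropical optimization problems have a direct, complete solution, in which one formula gives the minimum and another gives all vectors that attain it. Krivulin \cite{K15} obtained such a solution for the pseudoquadratic function $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ on a box, and later added the constraint $\bm{B}\bm{x}\leq\bm{x}$ in \cite{K17}. His formulas have length polynomial in the number $n$ of variables. The only nonconstant monomials in these problems are $x_{i}$, $x_{i}^{-1}$ and $x_{i}^{-1}x_{j}$. Problems with arbitrary monomials are solved in \cite{K21} by elimination of variables, with a cost bound that is doubly exponential in $n$.

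This paper has two purposes. The first is to extend the direct solution. We obtain formulas of polynomial length when the objective function and the constraints also contain arbitrary monomials with nonnegative exponents, or arbitrary monomials with nonpositive exponents, or powers of arbitrary monomials of degree two. For all remaining problems, we obtain formulas of singly exponential length. The second purpose is to show that these results are best possible. Any finite set of monomial types that does not fit into one of the three classes forces exponential length. For instance, this happens when the monomials $x_{i}^{-1}x_{j}^{2}$ are added to the pseudoquadratic function. The lower bounds do not depend on any conjecture of complexity theory.

Section~\ref{S-PDR} fixes the notation and defines the length of a solution. Section~\ref{S-SPI} treats the inequalities to which the problems reduce. Earlier work is reviewed in Section~\ref{S-OKPS}. The new problems are solved in Section~\ref{S-NCOP}. Section~\ref{S-LDS} contains the lower bounds and the classification, Theorem~\ref{T-main}.

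\section{Preliminary Definitions and Results}
\label{S-PDR}

We use the algebraic setting and, as far as possible, the notation of \cite{K15}.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a linearly ordered, radicable idempotent semifield. Thus the nonzero elements form a linearly ordered abelian group under $\otimes$, in which roots of all orders exist. The element $\mathbb{0}$ is least and absorbing, and $\oplus$ is the maximum. The sign $\otimes$ is not written. Note that $(x\oplus y)^{s}=x^{s}\oplus y^{s}$ for every rational $s>0$.

In the semifield $\mathbb{R}_{\max,+}$, we have $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. The product is the ordinary sum, and the power $x^{s}$ is the ordinary product $sx$.

\subsection{Matrix Algebra}

Matrices are added and multiplied by means of $\oplus$ and $\otimes$, and compared entry by entry. A vector without zero components is called regular. The row vector $\bm{x}^{-}$ is obtained from a column $\bm{x}$ by transposing it and inverting its nonzero components. For a square matrix $\bm{A}$ of order $N$, we write $\tr\bm{A}=a_{11}\oplus\cdots\oplus a_{NN}$ and
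$$
\Tr(\bm{A})=\bigoplus_{k=1}^{N}\tr\bm{A}^{k},
\qquad
\rho(\bm{A})=\bigoplus_{k=1}^{N}(\tr\bm{A}^{k})^{1/k},
\qquad
\bm{A}^{\ast}=\bigoplus_{k=0}^{N-1}\bm{A}^{k}.
$$
The scalar $\rho(\bm{A})$ is the spectral radius.

A walk $i_{0},\ldots,i_{k}$ has weight $a_{i_{0}i_{1}}\cdots a_{i_{k-1}i_{k}}$, and is closed if $i_{k}=i_{0}$. Splitting walks into paths and cycles gives the following standard facts. We have $\tr\bm{A}^{k}\leq\rho(\bm{A})^{k}$ for all $k\geq1$. The inequality $\Tr(\bm{A})\leq\mathbb{1}$ holds if and only if every closed walk has weight at most $\mathbb{1}$. In that case, $\bm{A}^{k}\leq\bm{A}^{\ast}$ for all $k\geq0$.

\subsection{Polynomial Problems}

For a vector of exponents $\bm{m}=(m_{i})$, put $\bm{x}^{\bm{m}}=x_{1}^{m_{1}}\cdots x_{n}^{m_{n}}$, where factors with zero exponent are omitted. A polynomial is a finite sum $f(\bm{x})=\bigoplus_{\bm{m}}f_{\bm{m}}\bm{x}^{\bm{m}}$. Given polynomials $f\neq\mathbb{0}$ and $\varphi$, we look for regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
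\begin{equation}
\text{minimize}\quad f(\bm{x}),
\qquad
\text{subject to}\quad\varphi(\bm{x})\leq\mathbb{1}.
\label{P-main}
\end{equation}
Several constraints are merged into one by addition. For example, when $\bm{h}$ is regular, the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ correspond to $\varphi(\bm{x})=\bm{x}^{-}\bm{B}\bm{x}\oplus\bm{x}^{-}\bm{g}\oplus\bm{h}^{-}\bm{x}$. With each $\theta>\mathbb{0}$ we associate the system
\begin{equation}
f(\bm{x})\leq\theta,
\qquad
\varphi(\bm{x})\leq\mathbb{1}.
\label{I-level}
\end{equation}

Rational exponents are cleared by raising $f$ and $\varphi$ to a common positive power. We therefore take the exponents to be integers unless stated otherwise. The degree of $\bm{x}^{\bm{m}}$ is $|\bm{m}|=|m_{1}|+\cdots+|m_{n}|$. The ordinary unit vectors of $\mathbb{Z}^{n}$ are denoted by $\bm{e}_{1},\ldots,\bm{e}_{n}$.

The \emph{type} of a monomial is the unordered list of its nonzero exponents. Thus $x_{1}^{-1}x_{3}^{2}$ has type $(2,-1)$, and a constant has the empty type $()$. We distinguish three classes of types, in which $k$ stands for any positive number:
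\begin{itemize}
\item $\mathcal{C}_{+}$ consists of $(-k)$, $(k,-k)$, and all types without negative entries;
\item $\mathcal{C}_{-}$ consists of $(k)$, $(k,-k)$, and all types without positive entries;
\item $\mathcal{C}_{0}$ consists of $()$, $(k)$, $(-k)$, $(k,k)$, $(k,-k)$ and $(-k,-k)$.
\end{itemize}

\subsection{Expressions and Direct Solutions}

An \emph{expression} is a finite list of steps. Each step is an input, one of the constants $\mathbb{0}$ and $\mathbb{1}$, or an operation. An operation forms the sum or the product of two earlier steps, or a nonzero rational power of one. Negative powers are applied to nonzero values only. A step may be used repeatedly, as happens when a matrix formula is evaluated.

The \emph{size} of an expression is the number of its operations. Its \emph{length} is the size plus the number of binary digits in the numerators and denominators of its exponents. An expression is \emph{positive} if all its exponents are positive. General expressions can also use conjugation and take minima, since they may contain the exponent $-1$.

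A \emph{direct, complete solution} of \eqref{P-main} has two parts. The first is an expression for the minimum, with the coefficients of $f$ and $\varphi$ as inputs. The second is a list of expressions for $x_{1},\ldots,x_{n}$, with a vector of parameters $\bm{u}$ as a further input. As $\bm{u}$ runs over the regular vectors, $\bm{x}$ must run over exactly the solutions of the problem. The length of the solution is the total length of these expressions.

\section{Solutions to Polynomial Inequalities}
\label{S-SPI}

We begin with a known result on linear inequalities.

\begin{lemma}[{\cite[Theorem~2]{K15}}]
\label{L-linear}
The inequality $\bm{W}\bm{x}\oplus\bm{b}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{W})\leq\mathbb{1}$. Its regular solutions are then the vectors $\bm{W}^{\ast}\bm{u}$ with $\bm{u}$ regular and $\bm{u}\geq\bm{b}$.
\end{lemma}

Every solution also satisfies $\bm{W}^{\ast}\bm{x}=\bm{x}$, because $\bm{W}^{k}\bm{x}\leq\bm{x}$ for all $k$.

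The next statement is the Farkas lemma in multiplicative form. We include the Fourier--Motzkin proof to show that it holds in $\mathbb{X}$.

\begin{lemma}
\label{L-farkas}
For a polynomial $\psi$, the inequality $\psi(\bm{x})\leq\mathbb{1}$ has a regular solution if and only if
\begin{equation}
\psi_{\bm{m}_{1}}\cdots\psi_{\bm{m}_{s}}\leq\mathbb{1}
\qquad\text{whenever}\qquad
\bm{m}_{1}+\cdots+\bm{m}_{s}=\bm{0},
\label{I-farkas}
\end{equation}
where repetitions are allowed. The values that any one component takes on the regular solutions form an interval.
\end{lemma}

\begin{proof}
The inequality says that each monomial of $\psi$ is at most $\mathbb{1}$. Multiplying monomials shows that \eqref{I-farkas} is necessary.

An inequality $c\bm{x}^{\bm{m}}\leq\mathbb{1}$ with $c\neq\mathbb{0}$ and $m_{n}>0$ bounds $x_{n}$ from above. An inequality $c'\bm{x}^{\bm{m}'}\leq\mathbb{1}$ with $c'\neq\mathbb{0}$ and $m'_{n}<0$ bounds it from below. The two bounds are compatible if and only if
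$$
(c\bm{x}^{\bm{m}})^{-m'_{n}}(c'\bm{x}^{\bm{m}'})^{m_{n}}\leq\mathbb{1},
$$
and this condition does not involve $x_{n}$. A value of $x_{n}$ within all bounds exists exactly when all such pairs are compatible. Hence $x_{n}$ can be eliminated, and each new inequality is a product of old ones.

After all variables are eliminated, only inequalities of the form \eqref{I-farkas} remain, which proves sufficiency. If one variable is kept, we are left with lower and upper bounds on it and with constant inequalities. These define an interval.
\end{proof}

To put \eqref{I-farkas} in matrix form, fix an integer $d\geq1$ and let
$$
V=\{\bm{v}\in\mathbb{Z}^{n}:|\bm{v}|\leq nd\},
\qquad
N=|V|\leq2^{n}\binom{nd+n}{n}\leq(6d+6)^{n}.
$$
For a polynomial $\psi$ of degree at most $d$, let $\bm{M}(\psi)$ be the matrix, indexed by $V$, whose entry in row $\bm{v}$ and column $\bm{w}$ is $\psi_{\bm{w}-\bm{v}}$.

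We need the Steinitz lemma with the constant of Grinberg and Sevast'yanov \cite{GS}. It states that, for any norm on $\mathbb{R}^{n}$, finitely many vectors of norm at most $1$ with zero sum can be ordered so that all partial sums have norm at most $n$.

\begin{lemma}
\label{L-matrix}
Let $f$ and $\varphi$ have degree at most $d$, and let $\theta>\mathbb{0}$. Then, system \eqref{I-level} has a regular solution if and only if
$$
\Tr(\bm{M}(\varphi))\leq\mathbb{1},
\qquad
\theta\geq\rho(\bm{M}(f)\bm{M}(\varphi)^{\ast}).
$$
\end{lemma}

\begin{proof}
Put $\psi=\theta^{-1}f\oplus\varphi$. The weight of a closed walk $\bm{v}_{0},\ldots,\bm{v}_{s}$ in $\bm{M}(\psi)$ is a product of the form \eqref{I-farkas}, with $\bm{m}_{j}=\bm{v}_{j}-\bm{v}_{j-1}$. Conversely, take a nonzero product in \eqref{I-farkas}. Its exponent vectors satisfy $|\bm{m}_{j}|\leq d$, so they can be ordered with all partial sums in $V$. These sums form a closed walk whose weight is the product. By Lemma~\ref{L-farkas}, the system is therefore solvable if and only if no closed walk in $\theta^{-1}\bm{M}(f)\oplus\bm{M}(\varphi)$ has weight above $\mathbb{1}$.

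Expand these weights by choosing one of the two matrices at each step. The terms that use only $\bm{M}(\varphi)$ give the condition $\Tr(\bm{M}(\varphi))\leq\mathbb{1}$. Under this condition, $\bm{M}(\varphi)^{\ast}$ is the sum of all powers of $\bm{M}(\varphi)$. The greatest term that uses $\bm{M}(f)$ exactly $k\geq1$ times is then $\theta^{-k}\tr((\bm{M}(f)\bm{M}(\varphi)^{\ast})^{k})$. These values are all at most $\mathbb{1}$ if and only if the second condition holds.
\end{proof}

The last lemma isolates the step by which the minimum is evaluated in \cite{K15,K17}.

\begin{lemma}
\label{L-scalar}
Let $L$ be a positive integer and $P(t)=\bigoplus_{l\geq0}P_{l}t^{l}$ a polynomial. Suppose that, for every $\theta>\mathbb{0}$, system \eqref{I-level} has a regular solution if and only if $P(\theta^{-1/L})\leq\mathbb{1}$. Then, problem \eqref{P-main} is feasible if and only if $P_{0}\leq\mathbb{1}$. If it is feasible and
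\begin{equation}
\mu=\bigoplus_{l\geq1}P_{l}^{L/l}
\label{E-mu}
\end{equation}
is nonzero, then $\mu$ is the minimum.
\end{lemma}

\begin{proof}
The inequality $P(\theta^{-1/L})\leq\mathbb{1}$ is equivalent to the pair $P_{0}\leq\mathbb{1}$, $\theta\geq\mu$. A feasible vector $\bm{x}$ solves \eqref{I-level} with $\theta=f(\bm{x})>\mathbb{0}$, whence $P_{0}\leq\mathbb{1}$ and $f(\bm{x})\geq\mu$. Conversely, if $P_{0}\leq\mathbb{1}$, then \eqref{I-level} is solvable for every nonzero $\theta\geq\mu$.
\end{proof}

If the problem is feasible and $\mu=\mathbb{0}$, then \eqref{I-level} is solvable for every $\theta>\mathbb{0}$. This degenerate case is excluded below.

\section{Overview of Known Problems and Solutions}
\label{S-OKPS}

\subsection{Pseudoquadratic Problems}

The minimum of $\bm{x}^{-}\bm{A}\bm{x}$ was identified with the spectral radius by Cuninghame-Green \cite{CG62,CG79}. The extension from which we start is the problem
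\begin{equation}
\text{minimize}\quad
\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\qquad
\text{subject to}\quad
\bm{g}\leq\bm{x}\leq\bm{h}.
\label{P-known}
\end{equation}

\begin{theorem}[{\cite[Section~6]{K15}}]
\label{T-known}
Suppose that $\rho(\bm{A})>\mathbb{0}$, that $\bm{q}$ and $\bm{h}$ are regular, and that $\bm{h}^{-}\bm{g}\leq\mathbb{1}$. Then, problem \eqref{P-known} has the minimum
\begin{multline*}
\mu_{0}
=
\rho(\bm{A})\oplus r
\oplus\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{A}^{k}\bm{p})^{1/(k+2)}
\\
\oplus\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{A}^{k}\bm{g}\oplus\bm{h}^{-}\bm{A}^{k}\bm{p})^{1/(k+1)}
\oplus\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{A}^{k}\bm{g})^{1/k}.
\end{multline*}
Its solutions are the vectors $(\mu_{0}^{-1}\bm{A})^{\ast}\bm{u}$, where $\bm{u}$ is regular and
$$
\mu_{0}^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq((\mu_{0}^{-1}\bm{q}^{-}\oplus\bm{h}^{-})(\mu_{0}^{-1}\bm{A})^{\ast})^{-}.
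$$
\end{theorem}

The coefficients of this problem are $r$ and the entries of $\bm{A}$, $\bm{p}$, $\bm{q}^{-}$, $\bm{g}$ and $\bm{h}^{-}$. In these inputs, $\mu_{0}$ is a positive expression of length $O(n^{4})$. A solution of the same kind under the additional constraint $\bm{B}\bm{x}\leq\bm{x}$ is given in \cite[Theorem~7]{K17}. All types that occur in these two problems lie in $\mathcal{C}_{+}\cap\mathcal{C}_{-}\cap\mathcal{C}_{0}$.

Parsons, Sergeev and Wang \cite{PSW} minimize the same function under two-sided tropical constraints. Their iterative methods, based on mean-payoff games, return the minimum and one solution. Two-sided constraints are in general not of the form $\varphi(\bm{x})\leq\mathbb{1}$, and we do not treat them. Problems with two objectives are studied in \cite{K22,HAM}.

\subsection{Polynomial Problems and Related Methods}

Krivulin \cite{K21} solves problem \eqref{P-main} with an arbitrary objective polynomial and box constraints by a variant of Fourier--Motzkin elimination. Each elimination can roughly square the number of monomials. Over $\mathbb{R}_{\max,+}$, problem \eqref{P-main} is a linear program, and so a numerical instance can be solved efficiently. Our question concerns formulas, which must be valid for all values of the coefficients. For fixed degree, listing the bases of the dual program gives a formula with $2^{O(n\log n)}$ terms.

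The solutions in Section~\ref{S-NCOP} combine the parametrization of \cite{K15} with three known ideas. The first is the use of a least feasible element, as in Cottle and Veinott \cite{CV}. The second is the doubling of variables in inequalities with two unknowns \cite{HMNT,Mine}. The third is the conversion of integer relations into walks by the Steinitz lemma, as in Eisenbrand and Weismantel \cite{EW}. Matrices indexed by monomials, like $\bm{M}(\psi)$, are used to decide the solvability of tropical polynomial systems by Grigoriev and Podolskii \cite{GP} and by Akian, B\'ereau and Gaubert \cite{ABG}.

\subsection{Lower Bounds}

Exponential lower bounds for expressions built from $\oplus$ and $\otimes$ were proved by Jerrum and Snir \cite{JS}. We use the customary description of such expressions by sets of exponent vectors; see also Hrube\v{s} and Yehudayoff \cite{HY}. The count of pairwise sums in Lemma~\ref{L-positive} is the elementary bound for uniquely decodable code pairs, which was applied to subset sums in \cite{AKKN}. Prime divisors of denominators, used in Lemma~\ref{L-primes}, also appear in the depth bounds for neural networks in \cite{AHM}. The form of Theorem~\ref{T-main} is modelled on Schaefer's classification of satisfiability problems \cite{Sch}. We know of no earlier classification of this kind for direct solutions.

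\section{New Constrained Optimization Problems}
\label{S-NCOP}

We first solve problem \eqref{P-main} for the three classes of types, and then without restriction. Given a positive integer $L$, put
$$
t=\theta^{-1/L},
\qquad
c_{\bm{m}}(t)=t^{L}f_{\bm{m}}\oplus\varphi_{\bm{m}}.
$$
System \eqref{I-level} says that $c_{\bm{m}}(t)\bm{x}^{\bm{m}}\leq\mathbb{1}$ for all $\bm{m}$. The root $c_{\bm{m}}(t)^{1/k}=t^{L/k}f_{\bm{m}}^{1/k}\oplus\varphi_{\bm{m}}^{1/k}$ is a polynomial in $t$ whenever $k$ divides $L$ or $f_{\bm{m}}=\mathbb{0}$.

\subsection{Problems with Isotone or Antitone Terms}

Suppose that all monomials of $f$ and $\varphi$ have types in $\mathcal{C}_{+}$. In a scheduling model over $\mathbb{R}_{\max,+}$, this allows any number of nonnegatively weighted sums of start times, both in the objective and in the constraints.

Let $L$ be a common multiple of those $k$ for which the type $(-k)$ or $(k,-k)$ occurs in $f$. Define a matrix $\bm{W}(t)$ with zero diagonal, a vector $\bm{b}(t)$ and a polynomial $\chi$ by
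$$
w_{ij}(t)=\bigoplus_{k\geq1}c_{k(\bm{e}_{j}-\bm{e}_{i})}(t)^{1/k}\quad(i\neq j),
\qquad
b_{i}(t)=\bigoplus_{k\geq1}c_{-k\bm{e}_{i}}(t)^{1/k},
\qquad
\chi(t,\bm{x})=\bigoplus_{\bm{m}\geq\bm{0}}c_{\bm{m}}(t)\bm{x}^{\bm{m}}.
$$
Then system \eqref{I-level} becomes
\begin{equation}
\bm{W}(t)\bm{x}\oplus\bm{b}(t)\leq\bm{x},
\qquad
\chi(t,\bm{x})\leq\mathbb{1},
\label{I-isotone}
\end{equation}
where all exponents of $t$ and $\bm{x}$ are nonnegative integers. Any representation of \eqref{I-level} with this property will do in the next result.

\begin{theorem}
\label{T-isotone}
Let system \eqref{I-level} be represented as \eqref{I-isotone}, and put
$$
P(t)=\Tr(\bm{W}(t))\oplus\chi(t,\bm{W}(t)^{\ast}\bm{b}(t)).
$$
Then, problem \eqref{P-main} is feasible if and only if $P_{0}\leq\mathbb{1}$. Suppose that this holds and that the value $\mu$ in \eqref{E-mu} is nonzero. Then, $\mu$ is the minimum, and the solutions are exactly the vectors
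\begin{equation}
\bm{x}=\bm{W}(t)^{\ast}(\bm{b}(t)\oplus\sigma^{-1}\bm{u}),
\qquad
\sigma=\mathbb{1}\oplus\chi(t,\bm{W}(t)^{\ast}(\bm{b}(t)\oplus\bm{u})),
\label{E-isotone}
\end{equation}
where $t=\mu^{-1/L}$ and $\bm{u}$ is any regular vector.
\end{theorem}

\begin{proof}
Fix any $t>\mathbb{0}$ and drop it from the notation. Let $\bm{s}=\bm{W}^{\ast}\bm{b}$.

Suppose that $\bm{x}$ is a regular solution of \eqref{I-isotone}. By Lemma~\ref{L-linear}, we have $\Tr(\bm{W})\leq\mathbb{1}$ and $\bm{x}=\bm{W}^{\ast}\bm{x}\geq\bm{s}$. Since $\chi$ is isotone, $\chi(\bm{s})\leq\chi(\bm{x})\leq\mathbb{1}$, and so $P(t)\leq\mathbb{1}$. Moreover, the choice $\bm{u}=\bm{x}$ in \eqref{E-isotone} gives $\sigma=\mathbb{1}$ and returns $\bm{x}$.

Conversely, suppose that $P(t)\leq\mathbb{1}$, and define $\bm{x}$ by \eqref{E-isotone} for a regular $\bm{u}$. By Lemma~\ref{L-linear}, this vector is regular and satisfies the first inequality in \eqref{I-isotone}. Put $\bm{y}=\bm{W}^{\ast}(\bm{b}\oplus\bm{u})$. Since $\sigma\geq\mathbb{1}$, we have
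$$
\bm{x}=\bm{s}\oplus\sigma^{-1}\bm{y}\leq\bm{y}.
$$
Take any $\bm{m}\geq\bm{0}$. If $x_{i}=s_{i}$ whenever $m_{i}>0$, then $\bm{x}^{\bm{m}}=\bm{s}^{\bm{m}}$. Otherwise, some factor $x_{i}$ of $\bm{x}^{\bm{m}}$ equals $\sigma^{-1}y_{i}$, and then $\bm{x}^{\bm{m}}\leq\sigma^{-1}\bm{y}^{\bm{m}}$. Summing over the monomials of $\chi$ gives
$$
\chi(\bm{x})\leq\chi(\bm{s})\oplus\sigma^{-1}\chi(\bm{y})\leq\mathbb{1}.
$$

Thus \eqref{I-isotone} is solvable if and only if $P(t)\leq\mathbb{1}$, and \eqref{E-isotone} then lists its regular solutions. It remains to apply Lemma~\ref{L-scalar} and set $\theta=\mu$.
\end{proof}

If the problem has degree at most $d$, the coefficients of $P$ are found by adding and multiplying polynomials in $t$ of degree at most $(dn+1)L$. Hence $\mu$ is a positive expression. The length of the whole solution is polynomial in $n$, $d$, $L$ and the number of monomials. The substitution $x_{i}\mapsto x_{i}^{-1}$ carries these results over to the class $\mathcal{C}_{-}$.

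As an illustration, we add a quadratic form to problem \eqref{P-known}.

\begin{corollary}
\label{C-quadratic}
Under the hypotheses of Theorem~\ref{T-known}, add the term $\bm{x}^{T}\bm{C}\bm{x}$ to the objective function in \eqref{P-known}. Put $\bm{s}_{0}=\bm{g}$, $\bm{s}_{n}=\bm{A}^{n-1}\bm{p}$, and $\bm{s}_{k}=\bm{A}^{k}\bm{g}\oplus\bm{A}^{k-1}\bm{p}$ for $0<k<n$. Then, the minimum is
$$
\mu=\mu_{0}\oplus\bigoplus_{k,l=0}^{n}(\bm{s}_{k}^{T}\bm{C}\bm{s}_{l})^{1/(k+l+1)}.
$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T-isotone} with $L=1$, $\bm{W}(t)=t\bm{A}$, $\bm{b}(t)=t\bm{p}\oplus\bm{g}$ and
$$
\chi(t,\bm{x})=t(\bm{x}^{T}\bm{C}\bm{x}\oplus\bm{q}^{-}\bm{x}\oplus r)\oplus\bm{h}^{-}\bm{x}.
$$
Here $\bm{W}(t)^{\ast}\bm{b}(t)=\bigoplus_{k}t^{k}\bm{s}_{k}$ and $P_{0}=\bm{h}^{-}\bm{g}$. The terms of $P$ that contain $\bm{C}$ are $t^{k+l+1}\bm{s}_{k}^{T}\bm{C}\bm{s}_{l}$. The other terms contribute $\mu_{0}$ to \eqref{E-mu}.
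\end{proof}

For $\bm{C}=\bm{0}$ we recover Theorem~\ref{T-known}. Its parameters are the vectors $\bm{u}\geq\bm{b}(t)$ with $\sigma=\mathbb{1}$, and the proof of Theorem~\ref{T-isotone} shows that these already give all solutions.

\subsection{Problems with Powers of Quadratic Terms}

Now suppose that all monomials have types in $\mathcal{C}_{0}$. This covers every problem of degree two, so the monomials $x_{i}x_{j}$ and $x_{i}^{-1}x_{j}^{-1}$ may occur together.

Let $U=\{\bm{0},\pm\bm{e}_{1},\ldots,\pm\bm{e}_{n}\}$. Each exponent vector $\bm{m}$ of the problem has the form $k(\bm{w}-\bm{v})$, with $\bm{v},\bm{w}\in U$ and $k$ a positive integer. Denote the least such $k$ by $k(\bm{m})$, and let $L$ be a common multiple of the numbers $k(\bm{m})$ for the monomials of $f$. Define a matrix $\bm{H}(t)$, indexed by $U$, with entries
$$
H_{\bm{v},\bm{w}}(t)=\bigoplus_{\bm{m}:\ \bm{m}=k(\bm{m})(\bm{w}-\bm{v})}c_{\bm{m}}(t)^{1/k(\bm{m})}.
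$$

\begin{theorem}
\label{T-balanced}
Let all monomials of $f$ and $\varphi$ have types in $\mathcal{C}_{0}$, and put $P(t)=\Tr(\bm{H}(t))$. Then, problem \eqref{P-main} is feasible if and only if $P_{0}\leq\mathbb{1}$. Suppose that this holds and that the value $\mu$ in \eqref{E-mu} is nonzero. Then, $\mu$ is the minimum, and the solutions are exactly the vectors with components
$$
x_{i}=(y_{\bm{e}_{i}}y_{-\bm{e}_{i}}^{-1})^{1/2},
\qquad
\bm{y}=\bm{H}(\mu^{-1/L})^{\ast}\bm{u},
$$
where $\bm{u}\in\mathbb{X}^{2n+1}$ is any regular vector.
\end{theorem}

\begin{proof}
Fix $t>\mathbb{0}$. After extraction of roots, system \eqref{I-level} reads
\begin{equation}
H_{\bm{v},\bm{w}}\,\bm{x}^{\bm{w}-\bm{v}}\leq\mathbb{1},
\qquad
\bm{v},\bm{w}\in U.
\label{I-balanced}
\end{equation}
If $\bm{x}$ solves \eqref{I-balanced}, then the vector with components $y_{\bm{v}}=\bm{x}^{\bm{v}}$ satisfies $\bm{H}\bm{y}\leq\bm{y}$, and $x_{i}=(y_{\bm{e}_{i}}y_{-\bm{e}_{i}}^{-1})^{1/2}$.

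Conversely, let $\bm{y}$ be any regular vector with $\bm{H}\bm{y}\leq\bm{y}$, and define $\bm{x}$ by the last formula. Then $\bm{x}^{\bm{v}}=(y_{\bm{v}}y_{-\bm{v}}^{-1})^{1/2}$ for all $\bm{v}\in U$. The entry $H_{\bm{v},\bm{w}}$ depends only on $\bm{w}-\bm{v}$, and therefore equals $H_{-\bm{w},-\bm{v}}$. It follows that
$$
(H_{\bm{v},\bm{w}}\,\bm{x}^{\bm{w}-\bm{v}})^{2}
=
(y_{\bm{v}}^{-1}H_{\bm{v},\bm{w}}\,y_{\bm{w}})
(y_{-\bm{w}}^{-1}H_{-\bm{w},-\bm{v}}\,y_{-\bm{v}})
\leq\mathbb{1},
$$
so $\bm{x}$ solves \eqref{I-balanced}. Lemma~\ref{L-linear} with $\bm{b}=\bm{0}$ now gives the solvability condition $P(t)\leq\mathbb{1}$ and all vectors $\bm{y}$. Lemma~\ref{L-scalar} gives the minimum.
\end{proof}

Again $\mu$ is a positive expression, and the length is polynomial in $n$, $d$, $L$ and the number of monomials. For problems of degree two, all $k(\bm{m})$ equal $1$ and we can take $L=1$.

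\subsection{Problems with Arbitrary Polynomials}

In general, the minimum is a spectral radius formed from the matrices of Section~\ref{S-SPI}. The components of a solution are obtained one after another, as in \cite{K21}.

\begin{theorem}
\label{T-general}
Let $f$ and $\varphi$ have degree at most $d$. Then, problem \eqref{P-main} is feasible if and only if $\Tr(\bm{M}(\varphi))\leq\mathbb{1}$. Suppose that this holds and that
$$
\mu=\rho(\bm{M}(f)\bm{M}(\varphi)^{\ast})
$$
is nonzero. Then, $\mu$ is the minimum, and the solutions are exactly the vectors given by
\begin{equation}
x_{i}=\alpha_{i}\oplus(u_{i}^{-1}\oplus\beta_{i})^{-1},
\qquad
\alpha_{i}=\rho(\bm{S}_{i}\bm{M}(\psi^{(i)})^{\ast}),
\qquad
\beta_{i}=\rho(\bm{S}_{i}^{T}\bm{M}(\psi^{(i)})^{\ast})
\label{E-general}
\end{equation}
for $i=1,\ldots,n$, where $\bm{u}$ is any regular vector. Here $\bm{S}_{i}$ is the matrix $\bm{M}$ of the monomial $x_{i}$, and $\psi^{(i)}$ is obtained from $\psi=\mu^{-1}f\oplus\varphi$ by substituting the values of $x_{1},\ldots,x_{i-1}$. This solution has length $(d+1)^{O(n)}$.
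\end{theorem}

\begin{proof}
The statements on feasibility and on the minimum follow from Lemma~\ref{L-matrix}, by the argument of Lemma~\ref{L-scalar}. The solutions of the problem are then the regular solutions of $\psi(\bm{x})\leq\mathbb{1}$.

Suppose that the values of $x_{1},\ldots,x_{i-1}$ extend to a solution, as is the case for $i=1$. Let $J$ be the set of values of $x_{i}$ in such extensions. By Lemma~\ref{L-farkas}, it is a nonempty interval. Apply Lemma~\ref{L-matrix} to the solvable constraint $\psi^{(i)}\leq\mathbb{1}$, first with the objective $x_{i}$ and then with the objective $x_{i}^{-1}$, whose matrix is $\bm{S}_{i}^{T}$. For any $\xi>\mathbb{0}$, we find that $J$ has an element at most $\xi$ if and only if $\alpha_{i}\leq\xi$. Likewise, $J$ has an element at least $\xi$ if and only if $\beta_{i}\leq\xi^{-1}$. Therefore,
$$
J=\{\xi>\mathbb{0}:\ \alpha_{i}\leq\xi,\ \beta_{i}\xi\leq\mathbb{1}\}.
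$$
Formula \eqref{E-general} sends every nonzero $u_{i}$ into $J$ and fixes each point of $J$. By induction on $i$, it produces only solutions, and it produces each solution $\bm{x}$ when $\bm{u}=\bm{x}$.

The solution involves $2n+1$ spectral radii of matrices of order $N\leq(6d+6)^{n}$. Each requires $O(N^{4})$ operations and $N$ roots of order at most $N$. The coefficients of each $\psi^{(i)}$ require $O(nN)$ operations, with exponents at most $d$ in absolute value. This gives the bound on the length.
\end{proof}

\section{Length of Direct Solutions}
\label{S-LDS}

We now prove that the three classes cannot be enlarged, and that the exponential length in Theorem~\ref{T-general} is unavoidable. The lower bounds are established over $\mathbb{R}_{\max,+}$, so they apply to any formula that is valid over all semifields. All formulas in this section use ordinary notation. The operations of an expression are then maximum, addition, and multiplication by a rational number, which we still call the exponent.

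\subsection{A Function without Short Expressions}

Let $\gamma=a/b>1$, where $a$ and $b$ are coprime positive integers. Let $D_{0}>0$ be rational, and let $k\geq5$ be an integer. For a word $\epsilon\in\Sigma=\{0,\ldots,a-1\}^{k}$, put
$$
D(\epsilon)=D_{0}+\sum_{i=1}^{k}\gamma^{k-i}\epsilon_{i}.
$$
We examine the function
\begin{equation}
R(\bm{z})=\max_{\epsilon\in\Sigma}\frac{z_{0}+z_{1,\epsilon_{1}}+\cdots+z_{k,\epsilon_{k}}}{D(\epsilon)}
\label{E-R}
\end{equation}
of the real variables $z_{0}$ and $z_{ij}$, where $1\leq i\leq k$ and $0\leq j<a$. Each fraction in \eqref{E-R} is the unique maximum on a nonempty open set. Indeed, this holds near the point where the variables of that fraction equal $0$ and all others equal $-1$.

The first bound holds however long the exponents of the expression are.

\begin{lemma}
\label{L-positive}
Every positive expression for $R$ has size at least $a^{k/5}/2$.
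\end{lemma}

\begin{proof}
We may assume that no step is identically $-\infty$ and that every step is used in the result. To each step $v$ we assign a nonempty finite set $E_{v}$ of nonnegative vectors $\bm{w}$, with components $w_{0}$ and $w_{ij}$. An input receives its unit vector, and the constant $0$ receives the zero vector. A maximum receives the union of the sets of its operands, a sum receives the set of pairwise sums, and a multiple receives the scaled set. The value of step $v$ is then $\max_{\bm{w}\in E_{v}}\bm{w}\cdot\bm{z}$.

Let $\bm{w}^{\epsilon}$ be the coefficient vector of the fraction indexed by $\epsilon$ in \eqref{E-R}. A polytope is determined by its support function. Hence the set of the final step has the same convex hull as the vectors $\bm{w}^{\epsilon}$. It contains each $\bm{w}^{\epsilon}$, since each is a vertex of this hull.

Consider the linear forms
$$
\lambda_{0}(\bm{w})=D_{0}w_{0}+\sum_{i,j}\gamma^{k-i}j\,w_{ij},
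\qquad
\lambda_{i}(\bm{w})=\sum_{j}w_{ij}-w_{0},
\quad
i=1,\ldots,k.
$$
We have $\lambda_{0}=1$ and $\lambda_{1}=\cdots=\lambda_{k}=0$ on every $\bm{w}^{\epsilon}$, and thus on the set of the final step. If a linear form is constant on the set of an operation, then it is constant on the set of each operand. Consequently, each $\lambda_{i}$, $0\leq i\leq k$, takes a single value $\lambda_{i}(v)$ on every set $E_{v}$.

Say that $\bm{w}$ \emph{fits} a word $\epsilon$ if $w_{ij}=0$ whenever $j\neq\epsilon_{i}$. If $\bm{w}\in E_{v}$ fits $\epsilon$ and $w_{0}=\kappa$, then $w_{i,\epsilon_{i}}=\lambda_{i}(v)+\kappa$. Evaluating $\lambda_{0}$ shows that $\epsilon$ belongs to the set
$$
Y(v,\kappa)=\Big\{\epsilon\in\Sigma:\ D_{0}\kappa+\sum_{i=1}^{k}\gamma^{k-i}(\lambda_{i}(v)+\kappa)\epsilon_{i}=\lambda_{0}(v)\Big\}.
$$
Call a real number $\kappa$ \emph{frequent} for $v$ if $|Y(v,\kappa)|\geq a^{4k/5}$.

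We claim that each step has at most one frequent number. Let $\kappa\neq\kappa'$, and suppose that $\epsilon+\epsilon'=\eta+\eta'$, where $\epsilon,\eta\in Y(v,\kappa)$ and $\epsilon',\eta'\in Y(v,\kappa')$. The vector $\delta=\epsilon-\eta=\eta'-\epsilon'$ satisfies
$$
\sum_{i}\gamma^{k-i}(\lambda_{i}(v)+\kappa)\delta_{i}
=
\sum_{i}\gamma^{k-i}(\lambda_{i}(v)+\kappa')\delta_{i}
=0.
$$
Subtraction yields $\sum_{i}\gamma^{k-i}\delta_{i}=0$. By the rational root theorem, the last nonzero $\delta_{i}$ would be divisible by $a$. Since $|\delta_{i}|<a$, we conclude that $\delta=0$. Thus distinct pairs $(\epsilon,\epsilon')$ have distinct sums in $\{0,\ldots,2a-2\}^{k}$, and
$$
|Y(v,\kappa)|\,|Y(v,\kappa')|\leq(2a-1)^{k}<a^{8k/5}.
$$
The last inequality holds for $a\geq2$, because the convex function $a^{8/5}-2a+1$ vanishes at $1$ and is positive at $2$. This proves the claim.

For an input or a constant, the component $w_{0}$ of its only vector is frequent. Indeed, the corresponding set $Y$ is all of $\Sigma$ for the input $z_{0}$ and for the constant. For the input $z_{ij}$, it consists of the $a^{k-1}\geq a^{4k/5}$ words with $\epsilon_{i}=j$. The final step has no frequent number, since its equation $\kappa D(\epsilon)=1$ has at most one solution $\epsilon$, again by the rational root theorem.

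Now fix $\epsilon\in\Sigma$, and start at the final step with the vector $\bm{w}^{\epsilon}$. Suppose that we are at a step $v$ with a vector $\bm{w}\in E_{v}$ that fits $\epsilon$, and that $w_{0}$ is not frequent for $v$. Then $v$ is an operation. The vector $\bm{w}$ is formed from one vector of an operand or, for a sum, from one vector of each operand. By nonnegativity, these vectors also fit $\epsilon$. If the zeroth component of one of them is not frequent for its step, we move to that step and vector.

The descent stops at an operation $v$ where all operand vectors used have frequent zeroth components. By the claim, these components do not depend on $\epsilon$. Hence $w_{0}$ is one of at most two numbers determined by $v$ alone: two for a maximum, and one otherwise. Moreover, $\epsilon\in Y(v,w_{0})$ and $|Y(v,w_{0})|<a^{4k/5}$. If the expression has size $s$, then $\Sigma$ is covered by at most $2s$ such sets, and so $a^{k}\leq2sa^{4k/5}$.
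\end{proof}

The second bound is arithmetic, and will apply to expressions with inverses as well. For a positive integer $Q$, let $\mathbb{Z}[1/Q]$ be the ring of rational numbers whose denominators divide a power of $Q$.

\begin{lemma}
\label{L-primes}
Suppose that, at every point, $R$ agrees with one of finitely many linear forms with coefficients in $\mathbb{Z}[1/Q]$. Then, every prime $\ell\leq\gamma^{k}$ divides $Q$ or the denominator of $D_{0}$.
\end{lemma}

\begin{proof}
Finitely many hyperplanes do not cover a nonempty open set. Hence each fraction in \eqref{E-R} is one of the given forms, and $1/D(\epsilon)\in\mathbb{Z}[1/Q]$ for all $\epsilon$.

Every integer $\nu$ with $0\leq\nu<\gamma^{k}$ has the form $\sum_{i}\gamma^{k-i}\epsilon_{i}$ with $0\leq\epsilon_{i}<a$. This follows by induction on $k$, starting from $k=0$. Division by $a$ gives $\nu=\epsilon_{k}+a\nu'=\epsilon_{k}+\gamma(b\nu')$, and the integer $b\nu'$ is less than $\gamma^{k-1}$.

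Let $\ell\leq\gamma^{k}$ be a prime that does not divide the denominator of $D_{0}$. For some $\nu\in\{0,\ldots,\ell-1\}$, it divides the numerator of $D_{0}+\nu$ in lowest terms. Since $1/(D_{0}+\nu)\in\mathbb{Z}[1/Q]$, the prime $\ell$ divides $Q$.
\end{proof}

\subsection{Classification of Problems}

Let $\Gamma$ and $\Delta$ be finite sets of types, possibly with rational entries. Denote by $\mathcal{P}_{n}(\Gamma,\Delta)$ the problem \eqref{P-main} in $n$ variables in which $f$ contains all monomials with types in $\Gamma$, and $\varphi$ contains all monomials with types in $\Delta$. Each monomial has its own coefficient. We consider the extensions of problem \eqref{P-known}, that is, we assume
\begin{equation}
(),\ (1),\ (-1),\ (1,-1)\in\Gamma,
\qquad
(1),\ (-1)\in\Delta.
\label{E-base}
\end{equation}
An expression is required to be correct only when all coefficients differ from $\mathbb{0}$ and the problem is feasible.

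\begin{theorem}
\label{T-main}
Let $\Gamma$ and $\Delta$ be finite sets of types that satisfy \eqref{E-base}. Then, the following statements hold, with constants that depend only on $\Gamma$ and $\Delta$.
\begin{enumerate}
\item If $\Gamma\cup\Delta$ is contained in one of $\mathcal{C}_{+}$, $\mathcal{C}_{-}$ and $\mathcal{C}_{0}$, then $\mathcal{P}_{n}(\Gamma,\Delta)$ has a direct, complete solution of length $n^{O(1)}$. Otherwise, it has one of length $2^{O(n)}$. These solutions are valid over every $\mathbb{X}$, and give the minimum by a positive expression.
\item If $\Gamma\cup\Delta$ is contained in none of the three classes, then, over $\mathbb{R}_{\max,+}$, every expression for the minimum has length $2^{\Omega(n)}$. So does every list of expressions for a single optimal vector. Every positive expression for the minimum has size $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
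The first statement follows from Theorems~\ref{T-isotone}, \ref{T-balanced} and~\ref{T-general} after the exponents are made integer. Indeed, $d$ and $L$ are constants, there are $n^{O(1)}$ monomials, and $\mu$ is at least the constant term of $f$.

To prove the second statement, we first build from the available monomials an inequality that multiplies a variable by a factor $\gamma\neq1$. We then chain copies of it to obtain a problem with minimum $R$.

In system \eqref{I-level}, a monomial with coefficient $0$ gives the inequality $\bm{m}\cdot\bm{x}\leq\theta$ if it belongs to $f$, and $\bm{m}\cdot\bm{x}\leq0$ if it belongs to $\varphi$. Consider finite systems of such inequalities, with types in $\Gamma$ and $\Delta$ respectively, in variables $x_{1},\ldots,x_{s}$ and some auxiliary variables. Call a list $(\alpha_{1},\ldots,\alpha_{s})$ of nonzero rationals \emph{realizable} if there are such a system and a rational $\tau\geq0$ with the following property. For all real $\theta,x_{1},\ldots,x_{s}$, the system can be satisfied by a choice of the auxiliary variables if and only if
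$$
\alpha_{1}x_{1}+\cdots+\alpha_{s}x_{s}\leq\tau\theta.
$$

Every type in $\Gamma\cup\Delta$ is realizable. Realizability is preserved by permutation, by multiplication by a positive rational, and by the following three operations.
\begin{itemize}
\item \emph{Deleting an entry $\alpha_{1}$.} Make $x_{1}$ auxiliary, and add the constraint $x_{1}\geq0$ if $\alpha_{1}>0$, or $x_{1}\leq0$ if $\alpha_{1}<0$. The best choice is $x_{1}=0$.
\item \emph{Merging two entries $\alpha_{1},\alpha_{2}$ of the same sign into $\alpha_{1}+\alpha_{2}$.} Make $x_{1}$ and $x_{2}$ auxiliary, and take a new variable $x$. For $i=1,2$, add $x-x_{i}\leq\theta$ if the entries are positive, or $x_{i}-x\leq\theta$ if they are negative. The best choice makes these inequalities tight, and $\tau$ increases by $|\alpha_{1}+\alpha_{2}|$.
\item \emph{Joining $(\alpha,1)$ and $(-1,-\beta)$ into $(\alpha,-\beta)$.} The inequalities $\alpha x+y\leq\tau\theta$ and $-y-\beta x'\leq\tau'\theta$ hold for some $y$ if and only if $\alpha x-\beta x'\leq(\tau+\tau')\theta$.
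\end{itemize}

We claim that $(\gamma,-1)$ is realizable for some positive rational $\gamma\neq1$. Suppose not. Then the entries of any realizable pair with opposite signs have equal absolute values. Up to an overall sign, a type with mixed signs and at least three entries contains entries $\alpha,\alpha',-\beta$ with $\alpha,\alpha',\beta>0$. Deleting and merging would realize both $(\alpha,-\beta)$ and $(\alpha+\alpha',-\beta)$, up to the same sign, which is impossible. Hence every type in $\Gamma\cup\Delta$ with mixed signs has the form $(\alpha,-\alpha)$.

Since $\Gamma\cup\Delta$ lies neither in $\mathcal{C}_{-}$ nor in $\mathcal{C}_{+}$, it now contains a type with at least two entries that are all positive, and another with at least two entries that are all negative. By deletion, some positive pair and some negative pair are realizable. Take any realizable positive pair $(\alpha,\alpha')$ and negative pair $(-\beta,-\beta')$. Joining them in two ways realizes $(\alpha/\alpha',-\beta/\beta')$ and $(\alpha'/\alpha,-\beta/\beta')$. It follows that $\alpha=\alpha'$ and $\beta=\beta'$. So the entries of every realizable pair have equal absolute values. Deleting and merging, as before, then excludes all types with three or more entries. Thus $\Gamma\cup\Delta\subseteq\mathcal{C}_{0}$, a contradiction. The claim is proved.

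Changing the signs of all variables preserves the minimum and the hypotheses, and replaces $\gamma$ by $1/\gamma$. We may therefore assume that $\gamma=a/b>1$, in lowest terms. Let $\tau$ belong to a realization of $(\gamma,-1)$, and consider the system
\begin{equation}
\begin{gathered}
x_{0}\geq\gamma^{-k}z_{0},
\qquad
x_{k}\leq0,
\\
y_{i}\geq\gamma x_{i-1}-\tau\theta,
\qquad
x_{i}\geq y_{i}+\gamma^{i-k}z_{ij}-(j+1)\theta,
\qquad
1\leq i\leq k,
\quad
0\leq j<a.
\end{gathered}
\label{I-chain}
\end{equation}
The first two inequalities are box constraints. For each $i$, the third is implemented by a copy of the realization. For each $i$ and $j$, the fourth is implemented by a path of $j+1$ objective monomials of type $(1,-1)$, leading from $y_{i}$ to $x_{i}$ through $j$ new variables. One monomial on this path has coefficient $\gamma^{i-k}z_{ij}$, and the others have coefficient $0$. The construction uses $O(k)$ variables, so we can take $k=\Omega(n)$.

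The least value of $x_{k}$ allowed by the lower bounds in \eqref{I-chain} is
$$
\max_{\epsilon\in\Sigma}\Big(z_{0}+\sum_{i=1}^{k}z_{i,\epsilon_{i}}-D(\epsilon)\theta\Big),
\qquad\text{where}\quad
D_{0}=(\tau+1)\sum_{i=1}^{k}\gamma^{k-i}.
$$
Hence \eqref{I-chain} is solvable if and only if $\theta\geq R(\bm{z})$. The problem formed by the selected monomials therefore has minimum $R(\bm{z})$, and attains it.

Give every other monomial of $\mathcal{P}_{n}(\Gamma,\Delta)$ the coefficient $-K$. These monomials cannot lower the minimum. For fixed $\bm{z}$ and all sufficiently large $K$, they leave a given optimal vector feasible and do not change its objective value. Thus an expression for the minimum of $\mathcal{P}_{n}(\Gamma,\Delta)$ yields an expression $F(\bm{z},-K)$ such that, for each $\bm{z}$,
\begin{equation}
F(\bm{z},-K)=R(\bm{z})
\qquad\text{for all sufficiently large }K.
\label{E-limit}
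\end{equation}
The only new operations in $F$ are $ak+1$ multiplications of inputs by powers of $\gamma$.

Suppose that the original expression is positive. Its operations are continuous on $[-\infty,\infty)$, and so \eqref{E-limit} gives $F(\bm{z},-\infty)=R(\bm{z})$. By Lemma~\ref{L-positive}, the original expression has size at least
\begin{equation}
a^{k/5}/2-ak-1.
\label{E-size}
\end{equation}

Now let the original expression be arbitrary, and let $Q$ be $ab$ times the product of the denominators of its exponents. By induction on the steps, $F$ agrees at every point with one of finitely many linear forms in $\bm{z}$ and $K$, with coefficients in $\mathbb{Z}[1/Q]$. By \eqref{E-limit}, for each $\bm{z}$ one of these forms equals $R(\bm{z})$ for infinitely many $K$, and so does not involve $K$. Lemma~\ref{L-primes} is therefore applicable.

Let $b'$ be the denominator of $\tau$. Every prime factor of the denominator of $D_{0}$ divides $bb'$, so every prime up to $\gamma^{k}$ divides $Qb'$. By Chebyshev's theorem, the product of the primes up to $X\geq2$ is at least $2^{cX}$, with an absolute constant $c>0$. For $\gamma^{k}\geq2$, the length of the original expression is consequently at least
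\begin{equation}
\log_{2}\frac{Q}{ab}\geq c\gamma^{k}-\log_{2}(abb').
\label{E-length}
\end{equation}

Both \eqref{E-size} and \eqref{E-length} are $2^{\Omega(n)}$. Finally, substituting expressions for an optimal vector into $f$ gives an expression for the minimum, and adds only $n^{O(1)}$ to the length.
\end{proof}

For expressions with negative exponents, the theorem bounds the length only. We make no claim about their size when the exponents may have exponentially many digits.

The same construction determines the dependence on the degree.

\begin{corollary}
\label{C-degree}
Consider the minimization of the general polynomial of degree $d$ in $n$ variables over a box in $\mathbb{R}_{\max,+}$. For $d\leq2$, there is a direct, complete solution of length $n^{O(1)}$. For $d\geq3$ and all $n$ above an absolute constant, the least length of such a solution is $d^{\Theta(n)}$, with absolute constants in the exponent. The least size of a positive expression for the minimum is also $d^{\Theta(n)}$.
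\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{T-balanced} and~\ref{T-general}. For $d=3$, the lower bounds follow from Theorem~\ref{T-main}, since the type $(2,-1)$ belongs to none of the three classes.

For $d\geq4$, put $a=\lfloor d/2\rfloor$ and $k=n-2$, and name the variables $x_{0},\ldots,x_{k},y$. Select the box constraints $x_{0}\geq a^{-k}z_{0}$ and $x_{k}\leq0$, and the objective monomials
$$
-y,
\qquad
a^{i-k}z_{ij}+ax_{i-1}+jy-x_{i},
\qquad
1\leq i\leq k,
\quad
0\leq j<a.
$$
Their degrees are at most $2a\leq d$. In system \eqref{I-level}, the best choice of $y$ is $-\theta$. The system is then equivalent to \eqref{I-chain} with $\gamma=a$ and $\tau=0$, after the variables $y_{i}$ are eliminated. The rest of the proof of Theorem~\ref{T-main} gives the bounds \eqref{E-size} and \eqref{E-length} with $b=b'=1$. Both are $d^{\Omega(n)}$ once $n$ exceeds an absolute constant.
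\end{proof}

\begin{thebibliography}{99}

\bibitem{ABG}
M.~Akian, A.~B\'ereau, and S.~Gaubert.
The tropical Nullstellensatz and Positivstellensatz for sparse polynomial systems.
In \emph{Proc. ISSAC 2023}. ACM, 2023.

\bibitem{AKKN}
P.~Austrin, P.~Kaski, M.~Koivisto, and J.~Nederlof.
Subset sum in the absence of concentration.
In \emph{Proc. STACS 2015}. LIPIcs, 2015.

\bibitem{AHM}
G.~Averkov, C.~Hojny, and M.~Merkert.
On the expressiveness of rational ReLU neural networks with bounded depth.
In \emph{Proc. ICLR}, 2025.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat.
\emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{But}
P.~Butkovi\v{c}.
\emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{CV}
R.~W. Cottle and A.~F. Veinott, Jr.
Polyhedral sets having a least element.
\emph{Math. Program.}, 3:238--249, 1972.

\bibitem{CG62}
R.~A. Cuninghame-Green.
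Describing industrial processes with interference and approximating their steady-state behaviour.
\emph{Oper. Res. Quart.}, 13:95--100, 1962.

\bibitem{CG79}
R.~A. Cuninghame-Green.
\emph{Minimax Algebra}. Springer, 1979.

\bibitem{EW}
F.~Eisenbrand and R.~Weismantel.
Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\emph{ACM Trans. Algorithms}, 16(1), Article~5, 2020.

\bibitem{GP}
D.~Grigoriev and V.~V. Podolskii.
Tropical effective primary and dual Nullstellens\"atze.
\emph{Discrete Comput. Geom.}, 59:507--552, 2018.

\bibitem{GS}
V.~S. Grinberg and S.~V. Sevast'yanov.
Value of the Steinitz constant.
\emph{Funct. Anal. Appl.}, 14:125--126, 1980.

\bibitem{HAM}
I.~Hassan, A.~Aminu, and L.~Muhammad.
Tropical bi-objective pseudolinear optimization as parametric mean-payoff games.
arXiv:2607.15481, 2026.

\bibitem{HMNT}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir.
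Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality.
\emph{Math. Program.}, 62:69--83, 1993.

\bibitem{HY}
P.~Hrube\v{s} and A.~Yehudayoff.
Shadows of Newton polytopes.
In \emph{Proc. CCC 2021}. LIPIcs, 2021.

\bibitem{JS}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
\emph{J. ACM}, 29:874--897, 1982.

\bibitem{K15}
N.~Krivulin.
Algebraic solutions of tropical optimization problems.
\emph{Lobachevskii J. Math.}, 36(4):363--374, 2015. arXiv:1406.1777.

\bibitem{K17}
N.~Krivulin.
Direct solution to constrained tropical optimization problems with application to project scheduling.
\emph{Comput. Manag. Sci.}, 14:91--113, 2017. arXiv:1501.07591.

\bibitem{K21}
N.~Krivulin.
Algebraic solution of tropical polynomial optimization problems.
\emph{Mathematics}, 9(19):2472, 2021. arXiv:2002.03168.

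\bibitem{K22}
N.~Krivulin.
Algebraic solution to box-constrained bi-criteria problem of rating alternatives through pairwise comparisons.
arXiv:2301.09208, 2023.

\bibitem{Mine}
A.~Min\'e.
The octagon abstract domain.
\emph{Higher-Order Symb. Comput.}, 19:31--100, 2006.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang.
Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games.
arXiv:2009.12930, 2020.

\bibitem{Sch}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc. STOC 1978}, pages 216--226. ACM, 1978.

\end{thebibliography}

\end{document}
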